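# THE OPTIMAL RATE OF NORMALIZED METHODS FOR SPLIT COMMON FIXED POINT PROBLEMS WITH MANY CONSTRAINTS OF GRADIENT TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study split common fixed point problems with $m$ demicontractive constraints, given a ball of radius $R$ that contains a solution. In each round, a method chooses one point and sees only the directions of the $m$ residuals there. We construct an inertial viscosity method, which stores these directions, with the following property. Every constraint that has a convex potential $g_i$ with $L_i$-Lipschitz gradient satisfies $g_i=O(mL_iR^2/n^2)$ after $n$ rounds. No operator norm or Lipschitz constant is used. For $n\ge m$ and sufficiently large dimension, this order is optimal in both $m$ and $n$, even among deterministic methods that see the full residuals. With an arbitrarily slowly growing loss in the rate, the method also converges strongly, whether or not potentials exist.

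**Keywords.** Demicontractive mappings; Inertial effects; Normalized step size; Oracle complexity; Split common fixed point problem.

## 1. Introduction

Let $\mathscr H_1,\mathscr H_2$ be real Hilbert spaces, let $U,V$ be self-mappings of these spaces, and let $A:\mathscr H_1\to\mathscr H_2$ be bounded and linear. The split common fixed point problem of Censor and Segal [4] is to

$$\text{find } x\in Fix(U)\text{ with } Ax\in Fix(V).\tag{1.1}$$

Their algorithm, and its extension to demicontractive mappings by Moudafi [10], require a bound on $\|A\|$. Wang and Xu [18] avoided this by normalizing the residual. Xiao and Wang [20] combined the normalized step with inertia and viscosity:

$$\omega_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\beta_nf(\omega_n)+(1-\beta_n)\Big(\omega_n-\rho_n\frac{y_n}{\|y_n\|}\Big),\tag{1.2}$$

where $y_n=\omega_n-U\omega_n+A^*(I-V)A\omega_n$ and $f$ is a contraction. They proved strong convergence under conditions that include $\theta_n\|x_n-x_{n-1}\|=o(\beta_n)$. The inertial term is meant to speed up the method, but no rate is obtained. This leaves a basic question: how fast can a method be if it discards the lengths of the residuals?

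We consider this question for any number of constraints, as in [5, 15]:

$$\text{find } x\in\mathscr H\text{ with } A_ix\in Fix(V_i),\quad i=1,\dots,m.\tag{1.3}$$

Put $F_i=A_i^*(I-V_i)A_i$. A *round* consists of choosing a point $\omega$ and observing the directions of $F_1(\omega),\dots,F_m(\omega)$. A constraint is of *gradient type* if $F_i$ is pointwise a positive multiple of $\nabla g_i$, where $g_i$ is a smooth convex function with minimum zero. Metric projections, proximity operators and subgradient projectors of smooth convex functions all give such constraints.

Suppose first that the full gradients are available and are $L$-Lipschitz. If a solution lies within distance $R$ of the initial point, Nesterov's method [12] applied to $\sum_i g_i$ gives

$$\max_i g_i(x_n)=O(mLR^2/n^2).\tag{1.4}$$

Separate normalization removes this approach, because the directions of the summands do not determine the direction of the sum. A badly violated constraint also looks the same as an almost satisfied one.

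For a single function, normalized gradient methods with nonaccelerated rates are analyzed in [9, 13, 16]. Richtárik and Mahran [14] obtain near-optimal comparison complexity by combining normalized gradients with searches over rays and planes. For several functions, accelerated multiobjective methods such as [17] use full gradients, and their merit function reduces here to $\min_i g_i$. Problem (1.3) requires control of every $g_i$.

We prove the following, assuming that the radius $R$ is known.

1. Directions alone give $g_i=O(mL_iR^2/n^2)$ simultaneously for all constraints of gradient type. Each has its own unknown constant $L_i$, and the remaining constraints may be merely demicontractive (Theorem 3.3(a)).
2. Under the usual demiclosedness assumption, the same method converges strongly for arbitrary demicontractive mappings, if an arbitrarily slowly growing factor is allowed in the rate (Theorem 3.3(b)).
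3. For $n\ge m$ and dimension at least $m+2n+2$, no deterministic method improves the order in (1.4), even with full gradients (Theorem 3.5).

Thus, in this range and for this class, normalization costs only an absolute constant in the worst case.

Several ingredients are borrowed. The inertial scheme has the form used by Auslender and Teboulle [1], and Lan [8] combined such schemes with stored cuts. Logarithmic centering goes back to Huard [7]; see [2] for a proximal version and [11] for its use in combining gradients of different scales. Nested cuts are used for strong convergence in [3]. The lower bound uses a resisting oracle and smoothing, as in [6, 19]. The main new ingredients are a rule that identifies, from directions alone, half of the active constraints as solved, and an adversary that keeps many candidate solutions consistent with all its answers.

## 2. Preliminaries

We write $P_C$ for the metric projection onto a nonempty closed convex set $C$.

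**Definition 2.1.** A mapping $V$ with $Fix(V)\neq\emptyset$ is *$\mu$-demicontractive*, where $\mu\in[0,1)$, if

$$\langle y-Vy,\,y-q\rangle\ge\frac{1-\mu}{2}\|y-Vy\|^2\quad\text{for all } y\text{ and all } q\in Fix(V).$$

The mapping $I-V$ is *demiclosed at zero* if $y_n\rightharpoonup y$ and $y_n-Vy_n\to0$ imply $Vy=y$.

The fixed point set of a demicontractive mapping is closed and convex (see [20, Lemma 2.5]). Let $V_i$ be $\mu_i$-demicontractive, let $A_i\ne0$, and let $\Omega$ be the solution set of (1.3). Put $u_i(x)=F_i(x)/\|F_i(x)\|$, with $u_i(x)=0$ when $F_i(x)=0$. For $p\in\Omega$ we have

$$\langle F_i(x),x-p\rangle\ge\tfrac{1-\mu_i}{2}\|(I-V_i)A_ix\|^2,\qquad \|F_i(x)\|\le\|A_i\|\,\|(I-V_i)A_ix\|.$$

Hence

$$\langle u_i(x),x-p\rangle\ge\frac{1-\mu_i}{2\|A_i\|}\|(I-V_i)A_ix\|.\tag{2.1}$$

In particular, the left side is positive whenever $u_i(x)\neq0$.

**Definition 2.2.** Let $B$ be a closed ball. A *potential* for the $i$th constraint, with constant $L_i>0$, is a differentiable convex function $g_i:\mathscr H\to\mathbb R$ such that

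1. $\min g_i=0$ and $\nabla g_i$ is $L_i$-Lipschitz on $B$;
2. for every $x$, there is $\lambda(x)>0$ with $\nabla g_i(x)=\lambda(x)F_i(x)$.

A potential and its gradient vanish on $\Omega$. Convexity and the descent lemma give

$$g_i(y)-g_i(x)\le\langle\nabla g_i(\omega),y-x\rangle+\frac{L_i}{2}\|y-\omega\|^2,\qquad x,y,\omega\in B.\tag{2.2}$$

## 3. Main Results

We make the following assumptions.

$(A_1)$ $\mathscr H,\mathscr H_1,\dots,\mathscr H_m$ are real Hilbert spaces, and each $A_i:\mathscr H\to\mathscr H_i$ is a nonzero bounded linear operator.

$(A_2)$ Each $V_i:\mathscr H_i\to\mathscr H_i$ is demicontractive, and $I-V_i$ is demiclosed at zero.

$(A_3)$ The given ball $B=\{x:\|x-x^0\|\le R\}$, with $R>0$, meets $\Omega$.

$(A_4)$ $f:B\to B$ is a contraction with constant $\alpha\in[0,1)$, and $\{\rho_s\}_{s\ge0}\subset(0,1]$ is nonincreasing.

The method keeps a current point $x\in B$ and a closed convex set $K$, initially $K=B$. **After every round**, made at a point $\omega$, it replaces $K$ by

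$$K\cap\{y:\langle u_i(\omega),\omega-y\rangle\ge0,\ i=1,\dots,m\}.$$

By (2.1), we always have $\Omega\cap B\subset K$.

**Algorithm 3.1 (one sweep).** The inputs are a nonempty set $\Lambda\subset\{1,\dots,m\}$ of active indices, numbers $\rho\in(0,1]$ and $M\ge9$, and an integer $N>M$.

*Initialization:* Put $x_0=z_0=x$, $t=M/N$ and $\gamma=\rho R^2/(|\Lambda|N)$. For $n=0,\dots,N-1$, do the following.

*Step 1:* Make a round at $\omega_n=(1-t)x_n+tz_n$, and write $u_{n,i}=u_i(\omega_n)$.

*Step 2:* Put $\bar z_n=z_n+\frac1N(f(z_n)-z_n)$ and

$$z_{n+1}=\arg\min_{y\in K}\Big\{\frac12\|y-\bar z_n\|^2-\gamma\sum_{i\in\Lambda,\ u_{n,i}\ne0}\log\langle u_{n,i},\omega_n-y\rangle\Big\}.$$

*Step 3:* The current point becomes $x_{n+1}=(1-t)x_n+tz_{n+1}$.

The objective in Step 2 is strongly convex and lower semicontinuous. By (2.1), it is finite on $\Omega\cap B$. Thus $z_{n+1}$ is well defined. The sweep is an inertial iteration, since

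$$\omega_{n+1}=x_{n+1}+(1-t)(x_{n+1}-x_n).\tag{3.1}$$

For $i\in\Lambda$ and $q\in\mathscr H$, define

$$r_{n,i}(q)=\frac{\langle u_{n,i},\omega_n-q\rangle}{\langle u_{n,i},\omega_n-z_{n+1}\rangle},$$

with $r_{n,i}(q)=0$ if $u_{n,i}=0$.

**Algorithm 3.2.** *Initialization:* Put $x=x^0$ and $K=B$. For $s=0,1,\dots$, *stage* $s$ consists of the following steps.

*Step 1:* Put $\Lambda=\{1,\dots,m\}$.

*Step 2 (one phase):* Let $k=|\Lambda|$, and let $J$ be the least positive integer with $512^J\ge k$. Put

$$M_j=\frac{2^{12}4^j}{\rho_s},\qquad E_j=2^{-8}\,256^j\,512^{-J}\,4^{-s},\qquad N_j=\big\lceil3M_j^{3/2}E_j^{-1/2}\big\rceil.$$

Run the sweeps with inputs $(\Lambda,\rho_s,M_j,N_j)$ in the order $j=J,J-1,\dots,0$.

*Step 3 (retirement):* Number the iterations of this phase consecutively. For iteration $l$, let $t_l$ be its value of $t$, and let $z_l^+$ be the minimizer it computes. Put

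$$w_l=t_l\prod_{l'>l}(1-t_{l'}),\qquad r^*_{\nu,i}=\sum_{l\ge\nu}w_l\,r_{\nu,i}(z_l^+).$$

Let $\bar r_{j,i}$ be the mean of $r^*_{\nu,i}$ over the iterations $\nu$ of sweep $j$. Remove from $\Lambda$ the $\lceil k/2\rceil$ indices with the smallest *scores* $\sum_{j=1}^J2^{-j}\bar r_{j,i}$. If $\Lambda\ne\emptyset$, return to Step 2.

*Step 4:* Choose $i\equiv s\pmod m$, and put $y_0=x$. For $l=0,\dots,s$, make a round at $y_l$ and put $y_{l+1}=y_l-\frac R{s+1}u_i(y_l)$. This step changes $K$ but not $x$.

Since $E_j\le1$, we have $N_j>M_j$, so the sweeps are well defined. Let $x^{(n)}$ denote the current point after $n$ rounds.

**Theorem 3.3.** *Suppose that $(A_1)$–$(A_4)$ hold.*

*(a) If the $i$th constraint has a potential $g_i$ with constant $L_i$, then*

$$g_i(x^{(n)})\le 2^{66}\,\frac{mL_iR^2}{\rho_n^{3}\,n^2}\qquad\text{for all } n\ge1.$$

*In particular, $\rho_s\equiv1$ gives the rate $O(mL_iR^2/n^2)$.*

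*(b) If $\rho_s\to0$, then $\{x^{(n)}\}$ converges strongly to the unique point $x^*=P_{\Omega\cap B}f(x^*)$. No potentials are needed for this assertion.*

The idea of (a) is as follows. A small score shows that a potential has almost stopped decreasing, and the score is computed without knowing a solution. An active potential can stop decreasing only if it is already small. The stored cuts then keep it small after its index is retired.

*Proof.* After a dilation, we may assume $R=1$. When considering a potential, we write $g=g_i/L_i$, so that its constant is $1$. Fix $p\in\Omega\cap B$. All points of a sweep lie in $B$, which has diameter $2$.

**Part 1. An estimate for the ratios.** Consider one sweep, with $k=|\Lambda|$. For $q$ in the set $K$ used at iteration $n$, the optimality condition for $z_{n+1}$ gives

$$\gamma\sum_{i\in\Lambda}r_{n,i}(q)\le k\gamma+\langle z_{n+1}-\bar z_n,\,q-z_{n+1}\rangle,\tag{3.2}$$

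and every $r_{n,i}(q)$ is nonnegative. The inner product in (3.2) is at most

$$\frac12\big(\|z_n-q\|^2-\|z_{n+1}-q\|^2-\|z_{n+1}-z_n\|^2\big)+\frac4N.$$

The sets $K$ decrease. So, if $q$ belongs to the set used at iteration $l$, we may sum over $n\le l$ and obtain

$$\gamma\sum_{n\le l}\sum_{i\in\Lambda}r_{n,i}(q)+\frac12\sum_{n\le l}\|z_{n+1}-z_n\|^2\le\rho+2+4\le7.$$

This applies to $q=p$ and $l=N-1$ in particular. Consequently,

$$\sum_{n\le l}\sum_{i\in\Lambda}r_{n,i}(q)\le\frac{7kN}{\rho},\qquad\sum_{n<N}\|z_{n+1}-z_n\|^2\le14.\tag{3.3}$$

**Part 2. A potential during one sweep.** The index of $g$ need not be active here. Let $E\ge9Mt^2$, and put

$$a_n=\langle\nabla g(\omega_n),x_n-\omega_n\rangle,\qquad b_n=\langle\nabla g(\omega_n),\omega_n-z_{n+1}\rangle.$$

Since $z_{n+1}\in K$, we have $b_n\ge0$. Moreover,

$$\langle\nabla g(\omega_n),x_n-x_{n+1}\rangle=t(a_n+b_n).$$

We have $\|x_{n+1}-x_n\|\le2t$ and $\|\omega_{n+1}-\omega_n\|\le4t$. Thus (3.1) gives

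$$a_{n+1}=(1-t)\langle\nabla g(\omega_{n+1}),x_n-x_{n+1}\rangle\ge(1-t)\big(t(a_n+b_n)-8t^2\big).$$

As $a_0=0$, induction yields $a_n\ge-8t^2$. Put $\delta_n=(a_n+8t^2)+b_n$, a sum of two nonnegative terms. By (2.2),

$$g(x_{n+1})\le g(x_n)-t\delta_n+8t^3+\frac{t^2}2\|z_{n+1}-z_n\|^2.$$

By (3.3), the last two terms sum over the sweep to at most $8Mt^2+7t^2\le E-2t^2$. Therefore

$$g(x_{n'})+t\sum_{l=n}^{n'-1}\delta_l\le g(x_n)+E-2t^2,\qquad0\le n\le n'\le N.\tag{3.4}$$

Now let $v\in B$, and suppose that, for every $n<N$,

$$\langle\nabla g(\omega_n),x_n-v\rangle=c_na_n+r_nb_n\quad\text{with } c_n\in[0,1],\ r_n\ge0.\tag{3.5}$$

Let $\bar r$ be the mean of the $r_n$. We claim that

$$g(x_N)-g(v)\le E+\frac{1+\bar r}{M}\big(g(x_0)-g(x_N)+E\big).\tag{3.6}$$

Indeed, $c_na_n\le a_n+8t^2$ and $\|x_n-\omega_n\|\le2t$. Hence (2.2) gives

$$g(x_n)-g(v)\le(1+r_n)\delta_n+2t^2.$$

Together with (3.4), this shows that $D:=g(x_N)-g(v)-E\le(1+r_n)\delta_n$ for every $n$. If $D>0$, then (3.4) and Jensen's inequality give

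$$g(x_0)-g(x_N)+E\ge t\sum_{n<N}\delta_n\ge tD\sum_{n<N}\frac1{1+r_n}\ge\frac{MD}{1+\bar r},$$

which is (3.6). If $D\le0$, then (3.6) holds because its last factor is nonnegative.

**Part 3. Retired constraints are nearly satisfied.** Consider a phase of stage $s$, and write $\Delta=4^{-s}$ and $\rho=\rho_s$. Let $\bar x$ be its final point. Suppose that $g\le\Delta$ at its initial point and that the index $i$ of $g$ is retired at its end. We prove that

$$g(\bar x)\le3\cdot2^{-8}\Delta.\tag{3.7}$$

The definition of $N_j$ allows us to take $E=E_j$ in Part 2 for sweep $j$.

We first bound the score. Interchanging sums, and using (3.3) with $q=z_l^+$ and $\sum_lw_l\le1$, we get

$$N_j\sum_{i'\in\Lambda}\bar r_{j,i'}=\sum_lw_l\sum_{\substack{\nu\text{ in sweep }j\\ \nu\le l}}\ \sum_{i'\in\Lambda}r_{\nu,i'}(z_l^+)\le\frac{7kN_j}{\rho}.$$

The scores are therefore nonnegative with mean at most $7/\rho$. Each of the $\lceil k/2\rceil$ smallest is at most $14/\rho$. Hence

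$$\theta_j:=\frac{1+\bar r_{j,i}}{M_j}\le\frac{15\cdot2^j}{2^{12}4^j}\le2^{-j-8},\qquad1\le j\le J.\tag{3.8}$$

Next, unrolling Step 3 of Algorithm 3.1 across the phase gives

$$x_\nu-\bar x=\sum_{l\ge\nu}w_l(x_\nu-z_l^+).$$

Since $\langle\nabla g(\omega_\nu),\omega_\nu-q\rangle=r_{\nu,i}(q)b_\nu$ for every $q$, it follows that

$$\langle\nabla g(\omega_\nu),x_\nu-\bar x\rangle=\Big(\sum_{l\ge\nu}w_l\Big)a_\nu+r^*_{\nu,i}b_\nu.$$

Thus (3.5) holds with $v=\bar x$. Let $D_j$ be the value of $g-g(\bar x)$ at the start of sweep $j$. For $j\ge1$, inequality (3.6) reads

$$D_{j-1}\le E_j+\theta_j(D_j-D_{j-1}+E_j),$$

so that

$$D_{j-1}\le E_j+\theta_j\max\{D_j,0\}.$$

We have $D_J\le\Delta=2^{J+8}E_J$, and so $D_{J-1}\le2E_J$ by (3.8). If $1\le j<J$ and $D_j\le2E_{j+1}=512E_j$, then $\theta_j\le2^{-9}$ gives $D_{j-1}\le2E_j$. By induction,

$$D_0\le2E_1=512E_0.$$

Finally, apply (3.6) to sweep $0$ with $v=p$, $c_n=1$ and $r_n=r_{n,i}(p)$. By (3.3), $\bar r\le7k/\rho$, so $(1+\bar r)/M_0\le k/512$. We obtain

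$$g(\bar x)\le E_0+\frac k{512}(D_0+E_0)\le3kE_0\le3\cdot2^{-8}\Delta.$$

This proves (3.7).

**Part 4. Proof of (a).** We show by induction that $g\le\Delta/2$ at the start of stage $s$. For $s=0$, this follows from (2.2) with $x=\omega=p$.

By (3.4), the increase of $g$ over any part of a phase is at most

$$\sum_{j=0}^JE_j\le2E_J=2^{-J-7}\Delta.$$

The number $k$ is at least halved after each phase, so each value of $J$ occurs at most ten times in a stage. The increase over any part of the stage is therefore at most $20\cdot2^{-8}\Delta$. In particular,

$$g\le4^{-s}\quad\text{at every current point of stage } s.\tag{3.9}$$

Every index is retired in some phase. By (3.7), at the end of the stage we have $g\le23\cdot2^{-8}\Delta\le\Delta/8$. This completes the induction.

It remains to count rounds. Since $512^J\le512k$, a phase uses at most

$$4\sum_{j=0}^JM_j^{3/2}E_j^{-1/2}\le8M_0^{3/2}E_0^{-1/2}\le2^{59/2}\rho_s^{-3/2}\sqrt k\,2^s$$

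rounds. The sum of $\sqrt k$ over a stage is at most $3.5\sqrt m$, and Step 4 uses $s+1\le2^s$ rounds. Thus stage $s$ uses at most $2^{32}\rho_s^{-3/2}\sqrt m\,2^s$ rounds. If round $n$ belongs to stage $s$, then $s<n$ and

$$n\le2^{33}\rho_s^{-3/2}\sqrt m\,2^s\le2^{33}\rho_n^{-3/2}\sqrt m\,2^s.$$

Combining this with (3.9) proves (a).

**Part 5. Proof of (b).** Let $K_\infty\supset\Omega\cap B$ be the intersection of all the sets $K$. Let $q$ be the unique fixed point of the contraction $P_{K_\infty}f$.

List the minimizers computed in the sweeps in their order of appearance. Every weak cluster point of this bounded sequence lies in $K_\infty$. Hence the upper limit of $\langle f(q)-q,z-q\rangle$ along the sequence is at most zero. To each sweep we can therefore assign a number $\varepsilon\ge0$, tending to zero along the sweeps, such that

$$\langle f(q)-q,z_{n+1}-q\rangle+\rho\le\varepsilon\qquad(0\le n<N).$$

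Put $c=1-(1-\alpha)/N$. The left side of (3.2) is nonnegative, so

$$\|z_{n+1}-q\|^2\le\langle\bar z_n-q,z_{n+1}-q\rangle+\frac\rho N\le c\|z_n-q\|\,\|z_{n+1}-q\|+\frac\varepsilon N.$$

It follows that $\|z_{n+1}-q\|^2\le c\|z_n-q\|^2+2\varepsilon/N$, and hence

$$\|z_n-q\|^2\le c^n\|x_0-q\|^2+\frac{2\varepsilon}{1-\alpha}.$$

Each $x_n$ is a convex combination of $z_0,\dots,z_n$. In $x_N$, the points $z_n$ with $n\ge N/2$ have total weight at least $1-e^{-M/2}\ge1/2$. Thus

$$\|x_n-q\|^2\le\|x_0-q\|^2+\frac{2\varepsilon}{1-\alpha},$$

$$\|x_N-q\|^2\le\frac{1+e^{-(1-\alpha)/2}}2\|x_0-q\|^2+\frac{2\varepsilon}{1-\alpha}.$$

The second inequality shows that the endpoints of the sweeps converge to $q$. The first then gives $x^{(n)}\to q$.

Suppose that $A_iq\notin Fix(V_i)$ for some $i$. By (2.1) and demiclosedness, there are $\kappa\in(0,1)$ and $d>0$ such that

$$\langle u_i(y),y-p\rangle\ge d\quad\text{whenever }\|y-q\|\le2\kappa.$$

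Consider Step 4 for large $s\equiv i\pmod m$. Put $\eta=1/(s+1)$ and $T=\lfloor\kappa/\eta\rfloor$. Then $y_0,\dots,y_T$ lie within $2\kappa$ of $q$. For every $v$,

$$\|y_{l+1}-v\|^2\le\|y_l-v\|^2-2\eta\langle u_i(y_l),y_l-v\rangle+\eta^2.$$

Summing with $v=q\in K_\infty$, and then with $v=p$, gives

$$\|y_T-q\|^2\le\|y_0-q\|^2+\kappa\eta,\qquad\|y_T-p\|^2\le\|y_0-p\|^2-2dT\eta+\kappa\eta.$$

As $s\to\infty$, we have $y_0\to q$, and the first inequality gives $y_T\to q$. The second then gives $0\le-2d\kappa$, a contradiction.

Hence $q\in\Omega\cap B\subset K_\infty$. Since $q=P_{K_\infty}f(q)$, we conclude that $q=P_{\Omega\cap B}f(q)$. □

**Remark 3.4.** Problem (1.1) is the case $m=2$ of (1.3). It is also the case $m=1$, with $A_1x=(x,Ax)$ and $V_1=U\times V$, and then a round returns exactly the direction used in (1.2). If $f$ is a contraction of the whole space, every sufficiently large ball centered at $x^0$ is invariant under $f$ and contains the fixed point of $P_\Omega f$. For such a ball, the limit in Theorem 3.3(b) is the one obtained in [20].

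We next prove the lower bound. It applies to methods that receive more information than Algorithm 3.2.

**Theorem 3.5.** *Let $n\ge m$, $L,R>0$ and $\dim\mathscr H\ge m+2n+2$. Consider a deterministic method that chooses points $\omega_1,\dots,\omega_n$, receives at each $\omega_k$ the data*

$$\nabla g_i(\omega_k),\qquad g_i(\omega_k)-g_i(\omega_1)\qquad(i=1,\dots,m),$$

*and returns a point $\hat x$. There are convex functions $g_1,\dots,g_m\ge0$ with $L$-Lipschitz gradients and a common zero within distance $R$ of $x^0$, such that*

$$\max_ig_i(\hat x)\ge\frac{mLR^2}{648(n+1)^2}.$$

*Proof.* By translation and scaling, we may assume $x^0=0$, $L=4$ and $R=9$. Put $T=n+1$, and treat $\hat x$ as a last query $\omega_T$. Write $\mathscr H=\mathbb R^m\oplus\mathscr G$, $x=(\xi,\eta)$ and $\omega_k=(\xi_k,\eta_k)$. Set

$$\kappa=\frac1T,\qquad\sigma=\frac m{2T^2}\le\frac\kappa2.$$

We must produce an instance with $\max_ig_i(\omega_T)\ge\sigma$.

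*Construction of affine pieces.* Start with $\beta_1=(4/m,\dots,4/m)\in\mathbb R^m$. Given $\omega_k$, let $\tau_k$ be the solution of

$$\sum_{j=1}^m\max\{\xi_{k,j}+\beta_{k,j}-\tau_k,\,0\}=\kappa.$$

Let $s_k$ be the number of positive terms in this sum, and let $\pi_k$ be the uniform probability vector on their indices. Put

$$\beta_{k+1,j}=\min\{\beta_{k,j},\ \tau_k-\xi_{k,j}\}.$$

The coordinates of $\beta_k$ do not increase, and their sum decreases by $\kappa$ at each step. Choose a unit vector $w_k\in\mathscr G$ orthogonal to $\eta_1,\dots,\eta_k,w_1,\dots,w_{k-1}$. Define

$$\lambda_k=\Big(\frac{\sigma\kappa}{2s_k}\Big)^{1/2},\qquad\ell_k(x)=\sigma\langle\pi_k,\xi+\beta_k\rangle+\lambda_k\langle w_k,\eta\rangle,\qquad v_k=\nabla\ell_k.$$

Then

$$\ell_k(\omega_k)=\sigma\tau_k+\frac{\sigma\kappa}{s_k},\qquad\ell_l(\omega_k)\le\sigma\tau_k\quad(l>k).\tag{3.10}$$

The inequality holds because $w_l\perp\eta_k$ and $\xi_{k,j}+\beta_{l,j}\le\tau_k$ for all $j$. Also, for all $k$ and $l$,

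$$0\le\langle v_k,v_l\rangle\le\frac{\sigma^2}{s_k}+\lambda_k^2\le\frac{\sigma\kappa}{s_k}.\tag{3.11}$$

*Smoothing.* Put

$$\Phi_k(x)=\min_y\Big\{\max_{l\le k}\ell_l(y)+\frac12\|x-y\|^2\Big\},\qquad\Phi=\Phi_T.$$

These Moreau envelopes are convex and have $1$-Lipschitz gradients. The minimizer defining $\Phi_k(\omega_k)$ is $y=\omega_k-v$, where $v=\nabla\Phi_k(\omega_k)\in\operatorname{conv}\{v_1,\dots,v_k\}$. By (3.10) and (3.11),

$$\ell_k(y)\ge\sigma\tau_k\ge\ell_l(y)\qquad(l>k).$$

Adding the later pieces therefore leaves the objective unchanged at $y$, and does not decrease it elsewhere. Hence $\Phi$ and $\Phi_k$ have the same value and gradient at $\omega_k$, and $\Phi(\omega_k)\ge\sigma\tau_k$. The convex functions $G_j(x)=\Phi(x)-\sigma\xi_j$ thus satisfy

$$G_j(\omega_k)\ge\sigma\beta_{T+1,j}\qquad\text{for all } j,k.\tag{3.12}$$

Let $\delta=\sigma/m$ and

$$\psi(a)=\begin{cases}0,&a\le0,\\ a^2/(2\delta),&0\le a\le\delta,\\ a-\delta/2,&a\ge\delta.\end{cases}$$

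By (3.11), $\|\nabla G_j\|^2\le(\sqrt{\sigma\kappa}+\sigma)^2\le3\sigma\kappa$. For every constant $c$, the function $\psi(G_j+c)$ is therefore convex, and its gradient has Lipschitz constant at most

$$1+\frac{3\sigma\kappa}\delta=1+\frac{3m}T\le4.$$

We answer the queries with the data of the functions $\psi(G_i)$. This is legitimate, since the answer at $\omega_k$ depends only on the pieces already constructed.

*Choice of a solution.* Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$, and put

$$c_{k,j}=\frac{\sigma(\pi_{k,j}+4/m)}{\lambda_k},\qquad p_j=\Big(e_j,\ -\sum_{k=1}^Tc_{k,j}w_k\Big).$$

Then $\ell_k(p_j)=\sigma(\langle\pi_k,\beta_k\rangle-4/m)\le0$ for all $k$. Hence $\Phi(p_j)\le0$, and

$$G_j(p_j)\le-\sigma,\qquad G_i(p_j)\le0\quad(i\ne j).\tag{3.13}$$

Furthermore,

$$\sum_{j,k}c_{k,j}^2=\sum_k\frac{\sigma^2}{\lambda_k^2}\Big(\frac1{s_k}+\frac{24}m\Big)\le\frac{50\sigma T}\kappa=25m,\qquad\sum_j\Big(\frac4m-\beta_{T+1,j}\Big)=1.$$

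So fewer than $m/3$ indices satisfy $\sum_kc_{k,j}^2>75$, and fewer than $m/3$ satisfy $\beta_{T+1,j}<1/m$. Choose $j$ in neither group. Then $\|p_j\|\le\sqrt{76}<9$, and (3.12) gives $G_j(\omega_k)\ge\delta$ for all $k\le T$. Define

$$g_j=\psi(G_j+\sigma),\qquad g_i=\psi(G_i)\quad(i\ne j).$$

By (3.13), $p_j$ is a common zero of these functions. At every query, $g_j$ has the same gradient as $\psi(G_j)$, and its value is larger by exactly $\sigma$. All the answers are thus correct for $g_1,\dots,g_m$, while $g_j(\omega_T)\ge\sigma$. □

**Corollary 3.6.** *Let $n\ge m$ and $\dim\mathscr H\ge m+2n+2$. Consider the problems (1.3) satisfying $(A_1)$–$(A_3)$ in which every constraint has a potential with constant $L$. The smallest worst-case value of $\max_ig_i$ attainable by a deterministic method in $n$ rounds is*

$$\Theta\big(mLR^2/n^2\big),$$

*with absolute constants. This holds both when a round returns the directions $u_i(\omega)$ and when it returns the full residuals $F_i(\omega)$.*

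*Proof.* The upper bound is Theorem 3.3(a) with $\rho_s\equiv1$ and $f\equiv x^0$. For the lower bound, take $A_i=I$ and $V_i=I-\nabla g_i/L$, with $g_i$ from Theorem 3.5. These mappings are firmly nonexpansive, so they satisfy $(A_2)$, and $F_i=\nabla g_i/L$. □

**Remark 3.7.** These results count rounds. Algorithm 3.2 stores all its cuts and solves a finite-dimensional convex program in each iteration. Its constant is large and has not been optimized.

The lower bound relies on the values $g_i(\omega)$ being unavailable. With those values and the gradients, Nesterov's minimax method [12] removes the factor $m$. We do not claim that the dependence on $m$ is optimal for the subclass of metric projections, or when $n<m$.

## 4. Examples

In each example, we assume $(A_1)$ and $(A_3)$, take $\rho_s\equiv1$, and write $C$ for an absolute constant. The three types of constraints may occur together in one problem.

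**Example 4.1 (split feasibility with multiple output sets).** Let $V_i=P_{Q_i}$, where $Q_i$ is closed and convex. Then $g_i(x)=\frac12\operatorname{dist}(A_ix,Q_i)^2$ is a potential with constant $\|A_i\|^2$. Theorem 3.3 gives

$$\operatorname{dist}(A_ix^{(n)},Q_i)\le\frac{C\sqrt m\,\|A_i\|R}{n}.$$

The bound for the $i$th set involves only its own operator, although the method uses neither operator norms nor distances.

**Example 4.2 (split minimization).** Let $V_i$ be the proximity operator of a proper lower semicontinuous convex function $\varphi_i$, and let $\tilde\varphi_i$ be its Moreau envelope with parameter $1$. Then $g_i(x)=\tilde\varphi_i(A_ix)-\min\varphi_i$ is a potential with constant $\|A_i\|^2$. Hence

$$\varphi_i(V_iA_ix^{(n)})-\min\varphi_i+\frac12\|(I-V_i)A_ix^{(n)}\|^2\le\frac{Cm\|A_i\|^2R^2}{n^2}.$$

**Example 4.3 (subgradient projectors).** Let $c_i:\mathscr H_i\to\mathbb R$ be convex with Lipschitz gradient, and suppose that $\{c_i\le0\}$ is nonempty. Put

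$$V_iy=y-\frac{c_i(y)}{\|\nabla c_i(y)\|^2}\nabla c_i(y)\ \text{ if } c_i(y)>0,\qquad V_iy=y\ \text{ otherwise}.$$

This directed mapping satisfies $(A_2)$ but need not be nonexpansive. The function $g_i(x)=\frac12\max\{c_i(A_ix),0\}^2$ is a potential, since its gradient is a positive multiple of $F_i(x)$ and has some Lipschitz constant $L_i$ on $B$. Therefore

$$c_i(A_ix^{(n)})\le\frac{C\sqrt{mL_i}\,R}{n}.$$
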